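# A Direct Proof of the Hidden Particle Criterion With Smith Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of conservation laws is maximally strict for given reaction data if it allows the data and forbids every reaction that any other such set forbids. Schulte showed that, for an integer reaction matrix $R$, maximal strictness requires hidden particles if and only if the Smith Normal Form of $R$ has an entry other than 0 or 1. His route combines a theorem on integer spans with null space duality and an iterative model construction. We give a direct proof: the factors $B$ and $S$ of a Smith decomposition $S=ARB$ already form a maximally strict model. The criterion and the theorem on integer spans then follow together from three short implications. The same model shows that the least possible number of hidden particles is the number of entries of $S$ greater than 1.

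## 1 Introduction: When Are Hidden Particles Required?

Conservation laws explain why some particle reactions are never seen. Laws that involve undetected particles can sometimes forbid more reactions than any laws on the detected particles alone. The main theorem of [Schulte, 2009] says exactly when this happens, in terms of the Smith Normal Form (SNF) of the data. This paper simplifies its proof.

**Task Description and Approach.** The data are the rows of an integer matrix $R$. A reaction $\mathbf r$ is an integer combination of these rows just in case

$$\mathbf r+\mathbf zR=\mathbf 0\quad\text{for some integer vector }\mathbf z.$$

We read this condition as a set of conservation laws in which *the coefficients $\mathbf z$ count hidden particles*. A maximally strict model is then available with no construction. In the coordinates of the Smith decomposition, each law has at most one hidden particle and shares it with no other law. The quantum number $d$ of that particle is a diagonal entry of the SNF. If $d=0$, the particle plays no role. If $d=1$, the law forbids nothing. Only $d>1$ calls for a hidden particle.

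**Related Work.** The matrix framework is due to [Valdés-Pérez *et al.*, 1993]. [Schulte, 2000] argues that reliable inference of conservation laws must sometimes introduce hidden particles. [Schulte, 2009] states the Smith criterion and formalizes it in a four-part theorem. That paper prints a proof of the fourth part only, which it credits to Mark Giesbrecht. One of our three implications uses Giesbrecht's witness vector.

Our change of coordinates is the classical method for solving linear Diophantine systems [Smith, 1861; Lazebnik, 1996]. In gauge theory it is well known that a condensed field of charge $d$ leaves charge conserved modulo $d$ [Krauss and Wilczek, 1989]. [Petersen *et al.*, 2009] treat several such charges with the SNF, and they discard the entries equal to 1 as we do. These ingredients are not new. We use them to replace the separate stages of Schulte's argument by a single one.

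**Contributions.** For an arbitrary integer data matrix, we provide the following.

1. A short proof of the hidden particle criterion, and of all four parts of [Schulte, 2009, Theorem 3].
2. The minimum number of hidden particles in a maximally strict model. Minimizing this number is listed as future work in [Schulte, 2009].

**Paper Organization.** Sections 2 and 3 give the definitions. Section 4 states the results, and Section 5 compares the argument with earlier ones. The appendix contains complete proofs, including a proof of Smith's theorem.

## 2 Background and Notation

Vectors are rows with rational entries. For an $m\times n$ integer matrix $M$, the **row space** is $rowspace(M)=\{\mathbf xM:\mathbf x\in\mathbb Q^m\}$, and the **null space** is $null(M)=\{\mathbf v\in\mathbb Q^n:M\mathbf v^T=\mathbf 0\}$. The **integer span** is $intspan(M)=\{\mathbf xM:\mathbf x\in\mathbb Z^m\}$. It is contained in the **reaction span** $rowspace(M)\cap\mathbb Z^n$.

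A square integer matrix is **unimodular** if it has an integer inverse. This is equivalent to having determinant $\pm1$.

**Theorem 1 (Smith 1861)** *For every integer matrix $M$ there are unimodular matrices $A$ and $B$ such that $S=AMB$ is diagonal and nonnegative, with each diagonal entry dividing the next.*

The matrix $S$ is the **Smith Normal Form** of $M$. Our proofs apply to every such decomposition, so they do not rely on the uniqueness of $S$. The divisibility condition is used only in Proposition 5.

## 3 Hidden Particle Models

We use the setting of [Schulte, 2009]. A **reaction** among $n$ detected particles is a vector $\mathbf r\in\mathbb Z^n$ that records the net occurrence of each particle, reagents minus products. A **reaction data matrix** $R_{m\times n}$ has observed reactions as its rows.

A **model** with $h\ge0$ hidden particles is an integer matrix $Q^*$ with $n+h$ columns. Each row is a conservation law, and the list of laws may be empty. A vector $\mathbf v$ **conserves** $Q^*$ if $Q^*\mathbf v^T=\mathbf 0$. The model is **consistent with** a reaction $\mathbf r$, or **allows** it, if $(\mathbf r,\mathbf z)$ conserves $Q^*$ for some $\mathbf z\in\mathbb Z^h$. It is consistent with $R$ if it allows every row of $R$. An $m\times(n+h)$ integer matrix $R^*$ **extends** $R$ if its first $n$ columns form $R$.

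**Example.** Schulte's running example has the reactions $K\to\mu$ and $K+K\to K+K+\mu+\mu$, so

$$R=\begin{pmatrix}1&-1\\0&-2\end{pmatrix}.$$

No nonzero law on $K$ and $\mu$ alone is consistent with $R$. The law $(1,1,2)$, which has one hidden particle, allows exactly the reactions whose entries have an even sum. It is consistent with $R$, and it forbids $K+K\to\mu$, whose vector is $(2,-1)$.

## 4 Reading Off Maximally Strict Models

**Definition 2 ([Schulte, 2009])** *A model is **maximally strict** for $R$ if it is consistent with $R$, and each reaction it allows is allowed by every model consistent with $R$, with any number of hidden particles.*

Hidden particles are **required** if every maximally strict model has $h>0$. The hidden particle criterion is the equivalence of (a) and (b) below.

**Theorem 3** *Let $R$ be a reaction data matrix with Smith Normal Form $S$. Maximally strict models for $R$ exist, and they are the models that allow exactly $intspan(R)$. Moreover, the following are equivalent.*

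*(a) Every entry of $S$ is 0 or 1.*

*(b) Some maximally strict model for $R$ has no hidden particles.*

*(c) The reaction span of $R$ equals its integer span.*

The next statement is [Schulte, 2009, Theorem 3]. In its Parts 2 and 3, $Q^*$ is applied to reactions among all $n+h$ particles, which we make explicit by using the word "conserve".

**Corollary 4** *Let $R$ be a reaction data matrix, let $R^*$ extend it by $h\ge0$ columns, and let $Q^*$ be a model with $h$ hidden particles.*

1. *A model that allows exactly $intspan(R)$ is maximally strict for $R$.*
2. *Suppose that the reaction span of $R^*$ equals both $intspan(R^*)$ and the set of integer vectors that conserve $Q^*$. Then $Q^*$ is maximally strict for both $R^*$ and $R$.*
3. *The integer vectors that conserve $Q^*$ form the reaction span of $R^*$ if and only if $rowspace(Q^*)=null(R^*)$.*
4. *The reaction span and integer span of $R^*$ coincide if and only if the SNF of $R^*$ has only the entries 0 and 1.*

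**The Smith Model.** The proof of Theorem 3 exhibits a model. Fix a Smith decomposition $S=ARB$. For $j=1,\dots,n$, let $\mathbf q_j$ be column $j$ of $B$, written as a row. Let $d_j=S(j,j)$, with $d_j=0$ if $j>m$. The *Smith model* has the following laws.

| Entry | Law contributed by index $j$ |
|---|---|
| $d_j=0$ | $\mathbf q_j$ on the detected particles, 0 on all hidden ones |
| $d_j=1$ | none |
| $d_j>1$ | $\mathbf q_j$ on the detected particles, $d_j$ on a new hidden particle, 0 on the other hidden ones |

**Example.** For the matrix $R$ of Section 3,

$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}R\begin{pmatrix}1&1\\0&1\end{pmatrix}=\begin{pmatrix}1&0\\0&2\end{pmatrix}.$$

The first index contributes nothing. The second has $\mathbf q_2=(1,1)$ and $d_2=2$, which gives the law $(1,1,2)$.

The following result is not needed for Theorem 3.

**Proposition 5** *Suppose that the SNF of $R$ has exactly $t$ entries greater than 1. Then the Smith model is maximally strict for $R$ with $t$ hidden particles, and no maximally strict model has fewer.*

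**Run-time Analysis.** The matrices $S$, $A$ and $B$ can be computed in time polynomial in the binary length of $R$ [Kannan and Bachem, 1979]. One such computation therefore yields a maximally strict model with the fewest hidden particles.

## 5 Comparison With Earlier Proofs

Definition 2 compares a model with all of its rivals. To show that hidden particles are required, one must therefore produce a consistent model that forbids some reaction in the reaction span. The table shows how this step and the others are handled.

| Step | [Schulte, 2009] | This paper |
|---|---|---|
| A model allowing exactly $intspan(R)$ | An algorithm with a Smith test for each row, a loop invariant, and the four-part theorem | The definition of $intspan(R)$, read as a model |
| A model without hidden particles | A null space basis and duality (Part 3) | Delete the laws with $d_j=1$ |
| (a) implies (c) | Cramer's rule, and conversion of a rational solution to an integer one | Immediate by way of (b) |
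| (c) implies (a) | A witness vector and Cramer's rule | The same witness, substituted into one law |

The shortest earlier proof of Part 4 that we know is the textbook one. The Smith decomposition gives $\mathbb Z^n/intspan(R)\cong\bigoplus_j\mathbb Z/d_j\mathbb Z$ (see [Artin, 1991, Ch.12]), and (c) says that this group is torsion-free. Our argument avoids quotient groups, but it uses the same change of coordinates, and we claim no new idea for Part 4 in isolation.

The gain is in the theorem about hidden particles. The textbook argument covers only the last two rows of the table, and leaves the model construction and the duality step to be supplied. Here one equivalence, display (1) in the appendix, serves all four rows. Given the decomposition that defines $S$, the proof of Theorem 3 uses no induction, determinants or duality.

## 6 Conclusion and Future Work

The coefficients in an integer combination of observed reactions can be treated as counts of hidden particles. The Smith decomposition separates the resulting laws, and the hidden particle criterion can then be checked one law at a time. The Smith model minimizes the number of hidden particles, but its quantum numbers depend on the choice of $B$ and may be large. Choosing small quantum numbers is a problem we have not addressed.

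## Appendix: Proofs

### Proof of Theorem 3

The reactions allowed by a model are closed under integer combinations, because their extensions can be combined with the same coefficients. So every model consistent with $R$ allows all of $intspan(R)$.

Let $S=ARB$, with $\mathbf q_j$ and $d_j$ as in Section 4. For $\mathbf r\in\mathbb Z^n$,

$$\mathbf r\in intspan(R)\iff\exists\,\mathbf z\in\mathbb Z^m:\ \mathbf r+\mathbf zR=\mathbf 0\iff\exists\,\mathbf w\in\mathbb Z^m:\ \mathbf rB+\mathbf wS=\mathbf 0.\tag{1}$$

The second step multiplies by $B$ and substitutes $\mathbf z=\mathbf wA$. Both operations are reversible since $A$ and $B$ are unimodular.

The last condition in (1) says that the model $(B^T\mid S^T)$ allows $\mathbf r$. So some model allows exactly $intspan(R)$. By the first paragraph, the maximally strict models are precisely those that do so. Law $j$ of our model reads

$$\mathbf r\cdot\mathbf q_j+d_jw_j=0,\tag{2}$$

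where the second term is absent if $d_j=0$.

(a) ⇒ (b). If $d_j=1$, law $j$ can always be satisfied by the choice of $w_j$, which occurs in no other law. Deleting these laws therefore leaves the allowed reactions unchanged. The remaining laws have $d_j=0$, so they involve no hidden particles.

(b) ⇒ (c). Let $Q$ be maximally strict with no hidden particles. The rows of $R$ conserve $Q$, hence so does the whole reaction span. But $Q$ allows only $intspan(R)$.

(c) ⇒ (a). Suppose $d_j>0$, and let $\mathbf y$ be row $j$ of $B^{-1}$. Then $\mathbf y$ is an integer vector with $\mathbf y\cdot\mathbf q_j=1$. Since $d_j\mathbf y$ is row $j$ of $SB^{-1}=AR$, the vector $\mathbf y$ lies in the reaction span, and so in $intspan(R)$. Now (2) gives $1+d_jw_j=0$ for an integer $w_j$. Hence $d_j=1$. ∎

### Proof of Corollary 4

Part 1 is contained in Theorem 3. Part 4 is the equivalence of (a) and (c), applied to $R^*$.

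For Part 2, the integer vectors that conserve $Q^*$ are the vectors $\mathbf xR^*$ with $\mathbf x\in\mathbb Z^m$. Their first $n$ coordinates are the vectors $\mathbf xR$. So Part 1 applies both to $R^*$, with all particles regarded as detected, and to $R$.

For Part 3, clearing denominators shows that a rational subspace is determined by its integer vectors. So the first condition says that $null(Q^*)=rowspace(R^*)$. Taking orthogonal complements turns this equation into the second condition, and conversely. ∎

### Proof of Proposition 5

In the model $(B^T\mid S^T)$, delete the laws with $d_j=1$, as in (a) ⇒ (b). Then delete the hidden particles that occur in no remaining law. The result is the Smith model. It has $t$ hidden particles and still allows exactly $intspan(R)$.

Suppose that $Q^*$ is maximally strict with $h<t$ hidden particles. Let $j$ range over the $t$ indices with $d_j>1$. The least of these entries, $d$, divides all of them. Let $\mathbf y_j$ be row $j$ of $B^{-1}$. Since $d_j\mathbf y_j$ is a row of $AR$, it lies in $intspan(R)$, so $(d_j\mathbf y_j,\mathbf z_j)$ conserves $Q^*$ for some $\mathbf z_j\in\mathbb Z^h$.

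As $h<t$, the $\mathbf z_j$ are linearly dependent. Choose integers $c_j$ with greatest common divisor 1 such that $\sum_jc_j\mathbf z_j=\mathbf 0$, and put

$$\mathbf r=\sum_j c_j\,(d_j/d)\,\mathbf y_j\in\mathbb Z^n.$$

Then $(\mathbf r,\mathbf 0)=\frac1d\sum_jc_j(d_j\mathbf y_j,\mathbf z_j)$ conserves $Q^*$, so $\mathbf r\in intspan(R)$. By (2), $d_j$ divides $\mathbf r\cdot\mathbf q_j=c_jd_j/d$. Thus $d$ divides every $c_j$, which is impossible since $d>1$. ∎

### Proof of Theorem 1

We include the standard argument for completeness. A zero or empty matrix needs no work. Otherwise, consider all matrices $AMB$ with $A,B$ unimodular. Swaps and a sign change show that some have a positive upper left entry. Choose one in which this entry $d$ is least.

In any of these matrices with upper left entry $d$, the first row and column consist of multiples of $d$. If not, division with remainder followed by a swap would give a smaller positive upper left entry. We may therefore clear the rest of the first row and column. Adding any other row to the first now leaves $d$ in place, so $d$ divides that row too.

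Apply induction to the block that remains when the first row and column are removed. Its entries stay multiples of $d$ throughout. ∎
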